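# What Is an Inner Iteration Worth? Exact Limits for History PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

History PCA multiplies by each block of data $m$ times before discarding it. Its existing analysis covers $m=1$, while its experiments use $m=3$. We determine what the extra products can buy, for any algorithm. For a stream of spiked matrices with rotationally symmetric noise, the answer consists of two numbers. They are the degree-$m$ chi-square divergences, one in each direction, between the bulk spectrum and the spectrum seen from the spike. The first fixes how many blocks pass before anything can be learned, and the second fixes the rate of learning afterwards. The lower bound allows unlimited memory and computation, and an algorithm that carries one vector between blocks attains it. For Gaussian data, $m$ inner iterations lower the best sample threshold of Oja's algorithm by a factor asymptotic to $m/e$. When each Gaussian block is too small for PCA on its own, History PCA with one weight changed is optimal, including the leading constant, among all algorithms that make $d^{o(1)}$ products per block.

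## 1 Introduction

Streaming principal component analysis (PCA) estimates a leading eigenvector $v\in\mathbb R^d$ from data that arrive in blocks. Most algorithms multiply their current estimate once by the sample covariance $A_t$ of each block. History PCA, due to Yang, Hsieh and Wang [1], instead runs $m$ power iterations on
$$A_t+\beta_t\,w_{t-1}w_{t-1}^\top ,$$
where $w_{t-1}$ is the previous estimate and $\beta_t=t-1$.

This design makes the number of products per block a resource, separate from samples and from memory. We ask how much it is worth. What is the smallest error attainable with $m$ products per block? Is the matrix above the right one to iterate on?

Let $\mu$ be the limiting spectrum of a block, and let $\nu$ be its limiting spectral measure at $v$. We show that nothing can be learned from fewer than $T_m$ blocks, and that the optimal error after $T$ blocks is
$$\sin^2(\hat v,v)\sim\frac{1}{\chi_m^2(\mu\|\nu)\,(T-T_m)},\qquad T_m=\frac{\log d}{\log\bigl(1+\chi^2_m(\nu\|\mu)\bigr)} .$$
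Here $T$ is of order $\log d$, and $\chi^2_m$ is the chi-square divergence restricted to polynomials of degree $m$. Inner iterations thus have two separate uses. They shorten the wait, and they lower the eventual error. Gaussian data allow only the first, while other noise allows both.

For Gaussian data we also let $m$ grow with $d$. In this regime the subproblem of [1] is optimal, provided $\beta_t$ is replaced by an explicit weight computed from the first product.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the algorithms and theorems, and Section 5 evaluates them on examples. The proofs are in the appendix.

## 2 Related Work

For $N$ Gaussian samples with covariance $I+\theta vv^\top$, batch PCA correlates with $v$ once $N\theta^2/d>1$. For large $N/d$, its squared sine error is about $(1+\theta)d/(\theta^2N)$ [2, 3].

### 2.1 Non-streaming PCA Algorithms

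Simchowitz, El Alaoui and Recht [4] bounded, up to constants, the number of products needed to find a spike in one matrix. Montanari and Wu [5] proved that Bayes approximate message passing (AMP) is optimal among first-order methods. Dudeja, Liu and Ma [6] proved an optimality result for rotationally invariant noise, using spectral filters built from $\mu$ and $\nu$. The last two works treat one matrix and a bounded number of iterations.

We borrow three tools from this literature. Braverman et al. [7] showed that the unqueried part of a Wishart matrix is again Wishart. Chewi et al. [8] reduced adaptive queries to Krylov methods by rotation invariance, and our Lemma 1 is a variant of that reduction. Degree-restricted chi-square divergences are familiar from the low-degree method [9]. Here they are applied to spectral measures instead of laws of the data.

### 2.2 Streaming PCA Algorithms

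Oja's algorithm [10] and the block power method [11] use one round of products per block. Near-optimal rates for Oja's algorithm are known [12, 13]. Ben Arous, Gheissari and Jagannath [14] identified the $d\log d$ search phase of online gradient methods. Dey [15] found the exact threshold for Oja's algorithm with a constant step. At the best step it is $d\log d/\theta^2$ samples, in our notation.

With exact inner solves, the rank-$k$ algorithm of [1] is a block form of incremental PCA [16]. Its rank-one update also appears in Garber's work on online PCA [17]. Data reuse is known to help gradient descent in single-index and related models [18, 19]. All of these analyses concern particular algorithms.

The closest work is that of Manoel, Krzakala, Tramel and Zdeborová [20]. They derive the state evolution of mini-batch AMP with a fixed number of iterations per batch. They compare it with the best procedure that passes coordinate-wise marginals between batches. Our map $\Phi_m$ below has the form of such a state evolution, and we do not claim that form as new. Their number of batches stays bounded as $d\to\infty$, which excludes the escape from a random start. Our bounds cover that escape, apply to every adaptive algorithm, and allow general noise spectra.

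## 3 Problem Setting and Background

The vector $v$ is uniform on the unit sphere. Given $v$, the blocks $A_1,\dots,A_T$ are i.i.d. symmetric $d\times d$ matrices.

An **$(m,k)$-algorithm** visits the blocks in order and has $m$ rounds with each. In a round it submits $k$ vectors and receives their products with the current block. It may be randomized, remember everything it has seen, and compute without limit. It outputs a unit vector $\hat v$. Rank-$k$ History PCA with $m$ inner iterations is an example.

For a nonzero vector or a subspace $K$, put $r(K)=\cot^2\angle(K,v)$. Thus $\sin^2(\hat v,v)=1/(1+r(\hat v))$.

We write $\mu(f)=\int f\,d\mu$. A block $A$ defines two probability measures,
$$\hat\nu(f)=v^\top f(A)v,\qquad \hat\mu(f)=\frac{\operatorname{tr}[(I-vv^\top)f(A)]}{d-1}.$$
For fixed $m$ we assume the following.

- **(A1)** For every orthogonal $O$, the law of $OAO^\top$ given $v$ is the law of $A$ given $Ov$.
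- **(A2)** There are a constant $M$ and probability measures $\mu,\nu$ on $[-M,M]$ with this property. For each $\eta>0$, with probability $1-o(1/\log d)$, we have $\|A\|\le M$ and the first $2m$ moments of $\hat\mu,\hat\nu$ are within $\eta$ of those of $\mu,\nu$.
- **(A3)** Each of $\mu,\nu$ has at least $m+1$ support points, and they differ in one of their first $m$ moments.

Define
$$\chi_m^2(\nu\|\mu)=\sup_{1\le\deg f\le m}\frac{(\nu(f)-\mu(f))^2}{\operatorname{Var}_\mu f}.$$
Let $P_j$ and $Q_j$ be the orthonormal polynomials of $\mu$ and $\nu$. Expanding $f$ in these bases gives
$$a_m:=\chi^2_m(\nu\|\mu)=\sum_{j=1}^m\nu(P_j)^2,\qquad b_m:=\chi^2_m(\mu\|\nu)=\sum_{j=1}^m\mu(Q_j)^2 .$$

The main example is that of **Gaussian blocks**. Here $A_t=X_t^\top X_t/B$, where $X_t$ has $B$ independent rows with law $N(0,I+\theta vv^\top)$. Up to scale, this is the rank-one simulation model of [1]. In asymptotic statements $\theta,s>0$ are fixed, and
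$$B=\lceil sd/\theta^2\rceil,\qquad \gamma=\theta^2/s=\lim d/B .$$
So $s$ is the block size in units of the threshold of batch PCA.

## 4 Proposed Algorithms

Suppose the current estimate $w$ has $r(w)=r$, and we replace it by $f(A)w$. Lemma 2 below shows that the new value of $r$ is close to
$$\Psi(r,f)=\frac{r\,\hat\nu(f)^2}{r\operatorname{Var}_{\hat\nu}f+\hat\mu(f^2)} .\tag{1}$$
Both algorithms come from maximizing this expression.

### 4.1 Main algorithm: Reweighted History PCA

With the limiting measures, and without a limit on the degree, the maximizer of (1) is $f=d\nu/d(r\nu+\mu)$. For Gaussian blocks $d\mu/d\nu$ is an affine function, so this filter is a resolvent $(z-A)^{-1}$. The top eigenvector of $A+\beta ww^\top$ also has the form $(z-A)^{-1}w$. It remains to choose $\beta$ so that the two values of $z$ agree.

> **Algorithm 1: Reweighted History PCA**
>
> Draw $w_0$ uniformly from the unit sphere. For $t=1,\dots,T$:
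>
> 1. Set $\displaystyle \beta_t=\frac{\gamma(1+\theta)}{1+\theta-w_{t-1}^\top A_tw_{t-1}}$. If the denominator is not positive, keep $w_t=w_{t-1}$.
> 2. Otherwise set $w_t=(A_t+\beta_tw_{t-1}w_{t-1}^\top)^m w_{t-1}$ and normalize.
>
> Output $w_T$.

As in Polyak's step-size rule, $1/\beta_t$ is proportional to the current suboptimality. The weight stays essentially constant during the search and later grows by about $\theta$ per block. On the scale $\Sigma=vv^\top+\sigma^2I$ used in [1], this is one unit per block, which is the equal-weight rule.

So equal weights are right for that model, but only after the search has ended. If they are used from the start with fixed $m$, the overlap after $O(\log d)$ blocks tends to zero (see the remark in Appendix C).

### 4.2 Working with a fixed number of products

For fixed $m$ and general noise, we use the maximizers of (1) at $r\to0$ and at $r\to\infty$. Put
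$$p=\sum_{j=0}^m\nu(P_j)P_j,\qquad q=-\frac1{b_m}\sum_{j=1}^m\mu(Q_j)Q_j .$$

> **Algorithm 2: Filtered History PCA, with switching time $T_1$**
>
> Draw $w_0$ uniformly from the unit sphere.
>
> 1. For $t\le T_1$, set $w_t=p(A_t)w_{t-1}$ and normalize.
> 2. For $T_1<t\le T$, set $w_t=\bigl(q(A_t)+(t-T_1)w_{t-1}w_{t-1}^\top\bigr)w_{t-1}$ and normalize.
>
> Output $w_T$.

This is an $(m,1)$-algorithm. Its second phase is equal-weight History PCA with one power step, applied to the filtered blocks $q(A_t)$.

### 4.3 Theoretical Analysis

In the asymptotic statements, $d\to\infty$ and $T=\lfloor\tau\log d\rfloor$ with $\tau>0$ fixed.

**Theorem 1.** *Fix $m$, assume (A1)–(A3), and let $\tau_m=1/\log(1+a_m)$.*

*(a) Consider any $(m,k)$-algorithm with $k=d^{o(1)}$. If $\tau<\tau_m$, then $r(\hat v)\to0$ in probability. If $\tau\ge\tau_m$, then*
$$r(\hat v)\le\bigl(b_m(\tau-\tau_m)+o_P(1)\bigr)\log d .$$

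*(b) For any $\tau'$ with $\tau_m<\tau'<\tau$, Algorithm 2 with $T_1=\lfloor\tau'\log d\rfloor$ satisfies*
$$r(w_T)\ge\bigl(b_m(\tau-\tau')-o_P(1)\bigr)\log d .$$

Since $\tau'$ can be arbitrarily close to $\tau_m$, both constants are exact. They do not depend on $k$, so submitting $d^{o(1)}$ vectors per round gains nothing to leading order.

**Corollary 1.** *Gaussian blocks satisfy (A1)–(A3), with*
$$a_m=s+s^2+\dots+s^m,\qquad b_m=\frac{s}{1+\theta}.$$
*The threshold in samples is therefore*
$$N_m=\frac{d\log d}{\theta^2}\cdot\frac{s}{\log(1+s+\dots+s^m)},\tag{2}$$
*and above it the optimal squared sine error with $N=BT$ samples is asymptotic to $(1+\theta)d/\bigl(\theta^2(N-N_m)\bigr)$.*

This is the error of batch PCA after the first $N_m$ samples have been thrown away. The next theorem removes the bound on $m$.

**Theorem 2.** *Consider Gaussian blocks with $s<1$, and let $\tau_\infty=1/\log\frac1{1-s}$.*

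*(a) Every $(m,k)$-algorithm with $mk=d^{o(1)}$ has $\mathbb E\sin^2(\hat v,v)\to1$ if $\tau<\tau_\infty$. If $\tau>\tau_\infty$, it has*
$$\mathbb E\sin^2(\hat v,v)\ge\frac{(1+o(1))(1+\theta)}{s(\tau-\tau_\infty)\log d}.\tag{3}$$

*(b) For $\tau>\tau_\infty$, Algorithm 1 with $m=\lceil\log^2d\rceil$ attains equality in (3).*

The proofs use two lemmas. The first restricts the queries that need to be considered.

**Lemma 1.** *Assume (A1) and let $D=mkT+1$. Every $(m,k)$-algorithm can be replaced by one of the following form, without changing the law of $\hat v^\top v$. It first draws $D$ independent standard Gaussian vectors. Each query, and the output, lies in the span of these vectors and the responses from earlier rounds.*

The second describes one block.

**Lemma 2.** *Assume (A1)–(A3). Fix small $\epsilon,\eta>0$ and put $\delta=d^{-1/2+\epsilon}$. Given $v$, let $K$ be a fixed subspace with $\dim K\le d^{\epsilon/4}$ and $r=r(K)\le\log^2d$. With probability $1-o(1/\log d)$, uniformly in $K$, the event in (A2) holds and*
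$$\sqrt{r(K+AK+\dots+A^mK)}\le\sup_{f\ne0,\ \deg f\le m}\sqrt{\Psi(r,f)}+O(\delta).$$
*If $K=\operatorname{span}(w)$, then also $\sqrt{r(f(A)w)}=\sqrt{\Psi(r,f)}+O(\delta)$ for every such $f$.*

The constants in Lemma 2 depend on $m$. For Theorem 2(a) we use instead a finite-sample bound that holds for every block size and every $m$. Put
$$\psi(r)=\frac{r}{1+(1+\theta)r},\qquad \Phi_0(r)=r,\qquad\Phi_{j}(r)=r+s\,\psi(\Phi_{j-1}(r)).$$

**Theorem 3.** *Consider Gaussian blocks with any $B,\theta,m,k,T$. Let $D=mkT+1$ and suppose $d'=d-2D-1>0$. Define $\Phi_m$ with $\bar s=B\theta^2/d'$ in place of $s$, and set*
$$\bar r_0=(2+\theta)D/d',\qquad \bar r_t=\Phi_m(\bar r_{t-1}).$$
*Every $(m,k)$-algorithm satisfies $\mathbb E\,r(\hat v)\le\bar r_T$, and hence $\mathbb E\sin^2(\hat v,v)\ge1/(1+\bar r_T)$.*

For $s<1$, the values $\Phi_m(r)$ increase to the unique nonnegative solution $\Phi_\infty(r)$ of $y=r+s\psi(y)$. Appendix F shows that Algorithm 1 follows $\Phi_\infty$ block by block, once its overlap exceeds the noise level.

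## 5 Examples

This section evaluates the formulas. It reports no simulations.

### 5.1 Choice of $m$ and $B$ for Gaussian data

By (2), the best constant-step threshold of Oja's algorithm [15] is divided by $s^{-1}\log(1+s+\dots+s^m)$. Maximizing over $s$ gives the following rounded values.

| $m$ | 1 | 2 | 3 | 5 | 7 | $\to\infty$ |
|---|---|---|---|---|---|---|
| best $s$ | $\to0$ | 0.6 | 1.3 | 2.0 | 2.2 | $\to e$ |
| factor saved | 1 | 1.12 | 1.40 | 2.07 | 2.78 | $\sim m/e$ |

The last column holds because the factor, divided by $m$, converges uniformly to $\max(0,\log s)/s$. With one product, small blocks are best. With many, the best block is $e$ times the threshold of batch PCA. For $m\ge2$ and small $s$ the factor is only $1+s/2+O(s^2)$, so the saving requires large blocks.

### 5.2 General noise

Let $A=\theta vv^\top+O\Lambda O^\top$, where $O$ is Haar orthogonal and $\Lambda$ is bounded and deterministic with limiting spectrum $\mu$. Suppose the first four moments of $\mu$ are $0,1,\mu_3,\mu_4$, and $\kappa=\mu_4-\mu_3^2-1>0$.

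The Jacobi matrix of $\nu$ is that of $\mu$ with $\theta$ added to its first entry. Hence $\sqrt\kappa P_2=(\lambda-\mu_3)\lambda-1$ and $\sqrt\kappa Q_2=(\lambda-\mu_3)(\lambda-\theta)-1$. This gives $a_1=b_1=\theta^2$ and
$$a_2=\theta^2\Bigl(1+\frac{(\theta-\mu_3)^2}{\kappa}\Bigr),\qquad b_2=\theta^2\Bigl(1+\frac{\mu_3^2}{\kappa}\Bigr).$$
A second product improves the eventual rate exactly when the noise spectrum is skewed. It shortens the wait unless the skewness equals $\theta$. Both gains can be arbitrarily large.

## 6 Conclusions

We have determined the value of $m$ inner iterations in streaming PCA. We have also shown that the subproblem of History PCA, suitably weighted, is optimal for Gaussian blocks below the PCA threshold.

The results concern one spike and rotationally symmetric noise, and the algorithms use the model parameters. The lower bounds count products and do not restrict algorithms that read a block entry by entry. The matching Gaussian results need $B$ proportional to $d$. Several spikes and unknown parameters remain to be treated.

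## A Proof of Lemma 1

Let $U$ be an independent Haar orthogonal matrix. By (A1), the rotated instance $(Uv,UA_1U^\top,\dots)$ has the original law. Run the given algorithm on it. A query $x$ is served by the real query $U^\top x$, and the output $\hat v$ is replaced by $U^\top\hat v$.

Generate $U$ only as it is needed. At any moment it has been fixed on the span $L$ of the real queries and responses so far. Conditionally, it is a uniform isometry from $L^\perp$ to $(UL)^\perp$.

To compute $U^\top x$ we need the preimage of the component of $x$ orthogonal to $UL$. Its direction is uniform in $L^\perp$, so we may take the direction of the projection onto $L^\perp$ of the next unused Gaussian vector. To pass on a response we need the image of its component orthogonal to $L$, which we draw with independent randomness. In each round, all $k$ preimages are computed before any response is requested.

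Completing $U$ uniformly at the end produces a Haar matrix for every fixed instance. At most $D$ Gaussian vectors are used, and the real queries and output lie in the required spans. ∎

From now on we condition on $v$. Constants $C$ may depend on the model, but not on $d$, $\epsilon$ or $\eta$. In Appendices B and C they may also depend on $m$.

## B Proof of Lemma 2

Let $n=\dim K$. There are orthonormal vectors $u_1,\dots,u_n\perp v$ with
$$K=\operatorname{span}(\sqrt r\,v+u_1,u_2,\dots,u_n).$$
By (A1), the law of $A$ is invariant under orthogonal maps that fix $v$. We may therefore regard the $u_i$ as a uniform orthonormal frame in $v^\perp$, independent of $A$. On the event $\|A\|\le M$, for $j\le2m$, each of
$$v^\top A^ju_i,\qquad u_i^\top A^ju_l-\mathbf 1_{i=l}\,\hat\mu(\lambda^j)\tag{4}$$
then has second moment $O(1/d)$. By Chebyshev's inequality, all of them are at most $\zeta=d^{-1/2+\epsilon/2}$ in absolute value, except with probability $O(n^2d^{-\epsilon})=O(d^{-\epsilon/2})$.

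A nonzero vector of $K+\dots+A^mK$ has the form
$$x=\sqrt r f_1(A)v+\sum_if_i(A)u_i,\qquad\deg f_i\le m .$$
Let $S^2=\sum_i\hat\mu(f_i^2)$. By (A2) and (A3), for small $\eta$ the coefficients of $f_i$ are $O(\hat\mu(f_i^2)^{1/2})$. Put $\zeta'=n\zeta\log d$. Expanding with (4) gives
$$v^\top x=\sqrt r\,\hat\nu(f_1)+O(n\zeta S),\qquad \|x\|^2=r\hat\nu(f_1^2)+S^2+O(\zeta'S^2).$$
Therefore $\|x\|^2-(v^\top x)^2=(1+O(\zeta'))(r\operatorname{Var}_{\hat\nu}f_1+S^2)$, and
$$\sqrt{r(x)}=\frac{\sqrt r\,|\hat\nu(f_1)|}{\sqrt{r\operatorname{Var}_{\hat\nu}f_1+S^2}}+O(\zeta'\log d).$$
The error is $O(\delta)$. Finally $S^2\ge\hat\mu(f_1^2)$, with equality when $n=1$. ∎

## C Proof of Theorem 1

Write $G=1+a_m$ and $b=b_m$. Lemma 2 is applied $O(\log d)$ times, each time conditionally on the blocks already used. All its applications therefore hold together with probability $1-o(1)$.

**Part (a).** Let $\hat a=\chi^2_m(\hat\nu\|\hat\mu)$ and $\hat b=\chi^2_m(\hat\mu\|\hat\nu)$. By (A3) these are smooth functions of the first $2m$ moments near their limits. So $\hat a\le a_m+C\eta$ and $\hat b\le b+C\eta$. The definitions and the Cauchy–Schwarz inequality give, for $r>0$,
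$$|\hat\nu(f)|\le|\hat\mu(f)|+\sqrt{\hat a\operatorname{Var}_{\hat\mu}f}\le\sqrt{(1+\hat a)\,\hat\mu(f^2)},$$
$$|\hat\nu(f)|\le\sqrt{\hat\mu(f^2)}+\sqrt{\hat b\operatorname{Var}_{\hat\nu}f}\le\sqrt{(1+\hat b/r)\bigl(\hat\mu(f^2)+r\operatorname{Var}_{\hat\nu}f\bigr)} .$$
Hence, for all $r\ge0$,
$$\Psi(r,f)\le\min\{(G+C\eta)r,\ r+b+C\eta\}.\tag{5}$$

Take the algorithm in the form of Lemma 1. Let $K_t$ be the span of its Gaussian vectors and its responses from the first $t$ blocks, and let $r_t=r(K_t)$. Then $\dim K_t\le2D=d^{o(1)}$, the space $K_{t-1}$ is independent of $A_t$, and
$$K_t\subseteq K_{t-1}+A_tK_{t-1}+\dots+A_t^mK_{t-1}.$$
Also $\hat v\in K_T$. By Markov's inequality, $r_0\le\delta^2$ with probability $1-o(1)$.

Lemma 2 and the second bound in (5) give $r_t\le r_{t-1}+b+C\eta$. In particular $r_t\le\log^2d$ throughout, so the lemma keeps applying. The first bound gives $\sqrt{r_t}\le\sqrt{(G+C\eta)r_{t-1}}+C\delta$, and so
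$$r_t\le C(G+C\eta)^td^{-1+2\epsilon}.$$
For any $\tau''<\tau_m$, this is $o(1)$ for $t\le\tau''\log d$, once $\eta$ and $\epsilon$ are small. Use it up to that time, and use the additive bound afterwards. Letting $\tau''\uparrow\tau_m$ and $\eta\downarrow0$ proves (a).

**Part (b), first phase.** We have $\nu(p)=\mu(p^2)=G$. Consider a vector independent of $A$, whose components along $v$ and orthogonal to $v$ have lengths $x$ and $y$. By (4), multiplication by $p(A)$ changes these to
$$x'\ge(G-C\eta)x-C\delta y,\qquad y'\le(\sqrt G+C\eta)y+Cx .$$
Call the vector *aligned* if $y\le d^{1/2-2\epsilon}x$. Enlarge $C$, and put $\ell_1=G-C\eta$ and $\ell_2=\sqrt G+C\eta$. For small $\eta$ we have $\ell_1>\ell_2$. For large $d$:

- An aligned vector has $x'\ge\ell_1x$ and $y'/x'\le(\ell_2/\ell_1)\,y/x+C$. In particular it stays aligned.
- A vector that is not aligned has $y'\le\ell_2y$.

As in [1, 12], we now view the iteration as one operator applied to the random start. Let
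$$t_0=\Bigl\lceil\frac{3\epsilon\log d}{\log(\ell_1/\ell_2)}\Bigr\rceil,\qquad H=p(A_{t_0})\cdots p(A_1).$$
The vector $H^\top v$ results from running the iteration in reverse order from the aligned vector $v$. Thus $\|H^\top v\|\ge\ell_1^{t_0}$. Since $w_0$ is uniform and independent of $H$, with probability $1-o(1)$,
$$|v^\top Hw_0|\ge\ell_1^{t_0}d^{-1/2-\epsilon}.$$
If $Hw_0$ were not aligned, no earlier iterate would be, and its orthogonal component would be at most $\ell_2^{t_0}$. These two bounds and the choice of $t_0$ would make it aligned, a contradiction.

So $w_{t_0}$ is aligned. For small $\epsilon$ we have $t_0\le T_1$, and
$$\tan\angle(w_{T_1},v)\le C(\ell_2/\ell_1)^{T_1}d^{1/2+\epsilon}+C .$$
Because $\tau'\log G>1$, this is bounded when $\eta$ and $\epsilon$ are small.

**Part (b), second phase.** Let $e_n=1/r(w_{T_1+n})$. Step $n$ applies the filter $f=1+q/n$, where
$$\nu(q)=0,\qquad\nu(q^2)=1/b,\qquad\mu(q)=-1 .$$
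By (1),
$$\frac1{\Psi(1/e_{n-1},f)}=\frac{\hat\mu(f^2)\,e_{n-1}+\operatorname{Var}_{\hat\nu}f}{\hat\nu(f)^2}.$$
By (5), $r(w_t)=O(\log d)$ in both phases, so Lemma 2 applies. While $e_{n-1}$ is bounded, it gives
$$e_n\le\Bigl(1-\frac{2-C\eta}{n}+\frac C{n^2}\Bigr)e_{n-1}+\frac{1+C\eta}{bn^2}.$$
The error $O(\delta)$ has been absorbed, using $n=O(\log d)$.

This recursion keeps $e_n$ bounded. For large $j$, the product of its coefficients over steps $j+1,\dots,n$ is $(1+O(1/j))(j/n)^{2-C\eta}$. Summing over $j$ gives
$$e_n\le\frac{1+C\eta+o(1)}{(1-C\eta)\,bn}\qquad(n\to\infty).$$
Take $n=T-T_1$ and let $\eta\downarrow0$. ∎

**Remark (the original weights).** Consider rank-one History PCA as given in [1], with fixed $m$, on Gaussian blocks. Up to a scalar, its update is $w+t^{-1}\sum_{j=0}^m c_jA_t^jw$ with $0\le c_j\le C$. This vector has norm at least one. Write $\rho_t=v^\top w_t$. By (4),
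$$|\rho_t|+\delta\le(1+C/t)(|\rho_{t-1}|+\delta).$$
Hence $|\rho_T|\le CT^C\delta\to0$ for $T=O(\log d)$, with probability $1-o(1)$.

## D Proof of Corollary 1

Assumption (A1) is clear. Let $\mu$ be the Marchenko–Pastur law with ratio $\gamma$ and upper edge $\lambda_+=(1+\sqrt\gamma)^2$. Its transform $g(z)=\int(z-\lambda)^{-1}d\mu$ satisfies
$$z=\frac1g+\frac1{1-\gamma g},\qquad\text{equivalently}\qquad\gamma zg^2-(z+\gamma-1)g+1=0.\tag{6}$$
On $(\lambda_+,\infty)$ the function $zg(z)$ decreases from $1+1/\sqrt\gamma$ to $1$. Fix $z_0>\lambda_+$ with $\theta z_0g(z_0)<1+\theta$. Every large $z_0$ qualifies. If $s<1$, every $z_0>\lambda_+$ qualifies.

Write $A=\Sigma^{1/2}W\Sigma^{1/2}$, where $\Sigma=I+\theta vv^\top$ and $W$ is the sample covariance of $B$ standard Gaussian vectors. We use the following form of the isotropic Marchenko–Pastur law and edge bound [21, Section 2].

> Fix $\epsilon>0$, unit vectors $x,y$, and a circle with $[0,\lambda_+]$ in its interior. For large $d$, with probability at least $1-d^{-10}$, we have $\|W\|\le\lambda_++\epsilon$, and $|x^\top(z-W)^{-1}y-g(z)x^\top y|\le d^{-1/2+\epsilon}$ on the circle.

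By the maximum principle and Cauchy's estimate, this difference and its derivative are $O(d^{-1/2+\epsilon})$ on $[z_0,\infty)$. Now
$$R(z):=(z-A)^{-1}=\Sigma^{-1/2}\Bigl(z-W-\frac{z\theta}{1+\theta}vv^\top\Bigr)^{-1}\Sigma^{-1/2}.$$
Apply the Sherman–Morrison formula. For $z_0\le z\le\log^3d$, its denominator is bounded below by a positive constant, by the choice of $z_0$. Hence $\|A\|<z_0$. For a fixed unit vector $u\perp v$, we also get
$$v^\top Rv\approx h(z):=\frac{g(z)}{1+\theta-\theta zg(z)},\qquad u^\top Ru\approx g(z),\qquad v^\top Ru\approx0 .\tag{7}$$
Here and below, $\approx$ denotes an error $O(d^{-0.49})$. We take $\epsilon<1/100$, so that logarithmic factors are absorbed. The estimates (7) hold uniformly on $[z_0,\log^3d]$, and they also hold for first derivatives.

Average the second estimate over an orthonormal basis of $v^\perp$. Then the transforms of $\hat\mu$ and $\hat\nu$ converge on an interval to $g$ and $h$, with failure probability $O(d^{-9})$. Both measures live on $[0,z_0]$. By compactness, $h$ is the transform of a probability measure $\nu$, and (A2) holds.

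Put
$$c=\frac{\theta}{\gamma(1+\theta)},\qquad z_*=\frac1c+1+\theta .$$
After denominators are cleared, the identity
$$g(z)=c+c(z_*-z)h(z)\tag{8}$$
is the quadratic equation in (6). It says that $d\mu=c(z_*-\lambda)\,d\nu$. In particular $\nu$ has infinite support.

Since this density is affine, it is itself the optimal test function in $\chi^2_m(\mu\|\nu)$. So
$$b_m=\operatorname{Var}_\nu\bigl(c(z_*-\lambda)\bigr)=c(z_*-1)-1=\frac{s}{1+\theta}.$$
This is positive, so (A3) holds.

The orthonormal polynomials of $\mu$ satisfy $\lambda P_0=P_0+\sqrt\gamma P_1$ and, for $j\ge1$,
$$\lambda P_j=\sqrt\gamma P_{j-1}+(1+\gamma)P_j+\sqrt\gamma P_{j+1}.$$
Let $n_j=\nu(P_j)$, and use $c\,\nu((z_*-\lambda)P_j)=\mu(P_j)=\mathbf 1_{j=0}$. This gives $n_0=1$, $n_1=\sqrt s$, and
$$n_{j+1}+n_{j-1}=(\sqrt s+1/\sqrt s)\,n_j .$$
Hence $n_j=s^{j/2}$ and $a_m=s+\dots+s^m$. The remaining claims follow from Theorem 1. ∎

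## E Proof of Theorem 3

Take the algorithm in the form of Lemma 1, and process its queries one at a time. Let $K$ be the span of the Gaussian vectors and the responses so far. Put
$$n=d-\dim K,\qquad\Delta=\operatorname{dist}(v,K),\qquad V=\frac{n-2}{\Delta^2}.$$
Initially $\Delta^2\sim\mathrm{Beta}(\frac{d-D}2,\frac D2)$, so $\mathbb EV=d-2$. At all times $n-2\ge d'$, so $1+r(K)\le V/d'$.

**The law of a response.** Within a block we may orthonormalize the queries and drop dependent ones. After $i\le B$ of them, let $P$ project onto the orthogonal complement of their span, and let $y=1-\|Pv\|^2$. We claim that
$$BA=\sum_{l\le i}\pi_l\pi_l^\top+Y^\top Y,$$
where the $\pi_l$ lie in $K$ and, given the past, $Y$ has $B-i$ independent rows with law $N(0,\Gamma)$ for
$$\Gamma=P+\frac{\theta}{1+\theta y}Pvv^\top P .$$
This holds for $i=0$. Suppose it holds for some $i<B$, and let $x$ be the next query. Put
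$$\alpha=v^\top x,\qquad y'=y+\alpha^2,\qquad\sigma^2=x^\top\Gamma x=\frac{1+\theta y'}{1+\theta y}.$$
Gaussian regression gives $Y=Yx(\Gamma x)^\top/\sigma^2+Y'$, with $Y'$ independent of $Yx$. The rows of $Y'$ have covariance
$$\Gamma'=\Gamma-\frac{\Gamma xx^\top\Gamma}{\sigma^2}=P'+\frac{\theta}{1+\theta y'}P'vv^\top P',\qquad P'=P-xx^\top .$$
Rotate the rows so that $Yx=\sigma\chi e_1$, where $\chi^2$ is chi-square with $B-i$ degrees of freedom. The first row becomes
$$\pi_{i+1}=\chi\,\Gamma x/\sigma+N(0,\Gamma'),$$
with independent summands. The other rows are independent $N(0,\Gamma')$ vectors, and $Y^\top Yx=\sigma\chi\pi_{i+1}$. So the response adds exactly $\pi_{i+1}$ to $K$, and the claim follows. Once $i=B$, further responses from the block add nothing.

**The increment of $V$.** Let $K$ denote the space just before this response. It contains all queries made to the block so far, including $x$. Let $e$ be the unit vector along the projection of $v$ onto $K^\perp$.

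The projection of $\pi_{i+1}$ onto $K^\perp$ is $\xi e+g_\perp$. Here $g_\perp$ is standard Gaussian in the other $n-1$ dimensions and is independent of $\xi$, and
$$\mathbb E\xi^2=1+\Delta^2\Bigl[\frac{(B-i)\theta^2\alpha^2}{(1+\theta y)(1+\theta y')}+\frac{\theta}{1+\theta y'}\Bigr].$$
The new distance satisfies $\Delta'^{-2}=\Delta^{-2}(1+\xi^2/\|g_\perp\|^2)$, and $\mathbb E\|g_\perp\|^{-2}=1/(n-3)$. Thus, given the past,
$$\mathbb EV'=(n-3)\,\mathbb E\Delta'^{-2}=\frac{n-3+\mathbb E\xi^2}{\Delta^2}\le V+B\theta^2\bigl(\phi(y')-\phi(y)\bigr)+\theta,\tag{9}$$
where $\phi(y)=y/(1+\theta y)$. The final bound also holds when a response adds nothing.

**Summation.** The differences in (9) telescope within each block. Let $r_{t,j}$ be the value of $r(K)$ after $j$ rounds of block $t$. The queries of these $j$ rounds lie in the space available after $j-1$ rounds. So at this point $y\le r_{t,j-1}/(1+r_{t,j-1})$, that is, $\phi(y)\le\psi(r_{t,j-1})$.

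Sum (9) over all queries so far, and use the concavity of $\psi$. For $1\le j\le m$ this gives
$$\mathbb Er_{t,j}\le\bar r_0+\bar s\sum_{l<t}\psi(\mathbb Er_{l,m-1})+\bar s\,\psi(\mathbb Er_{t,j-1}).$$
Also $\mathbb Er_{1,0}\le\bar r_0$ and $r_{t+1,0}=r_{t,m}$. The numbers $\Phi_j(\bar r_{t-1})$ satisfy the same relations with equality. Since $\psi$ is increasing, induction gives $\mathbb Er_{t,j}\le\Phi_j(\bar r_{t-1})$.

The output lies in the final space $K$, so $\mathbb E\,r(\hat v)\le\bar r_T$. Jensen's inequality gives the bound on the sine. ∎

## F Proof of Theorem 2

**Part (a).** In Theorem 3 we have $\bar r_0=d^{-1+o(1)}$ and $\bar s\to s$. Since $\psi(r)\le\min\{r,1/(1+\theta)\}$, for every $m$,
$$\Phi_m(r)\le\min\Bigl\{\frac r{1-\bar s},\ r+\frac{\bar s}{1+\theta}\Bigr\}.$$
The first bound gives $\bar r_t=o(1)$ for $t\le\tau''\log d$, for any $\tau''<\tau_\infty$. Apply the second bound afterwards, and let $\tau''\uparrow\tau_\infty$.

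**Part (b), one block.** We use the notation of Appendix D. Since $s<1$, we have $z_*-\lambda_+=\theta+\gamma/\theta-2\sqrt\gamma>0$, and we may take $z_0\in(\lambda_+,z_*)$. The estimates below hold with conditional probability at least $1-d^{-2}$ in each block.

Write the current iterate as $w=\rho v+\sqrt{1-\rho^2}\,u$. Suppose $r=r(w)\le\log^2d$, and put $z_r=z_*+r/c$. Since $w^\top Aw$ has law $(1+\theta\rho^2)\chi^2_B/B$,
$$1/\beta\approx c(1-\rho^2).$$
By (7) and (8),
$$w^\top R(z)w\approx\rho^2h(z)+(1-\rho^2)g(z)=c(1-\rho^2)\bigl[1+(z_r-z)h(z)\bigr],\tag{10}$$
and likewise for the derivative.

The left side of (10) is strictly decreasing for $z>\|A\|$, and $h(z)\ge1/z$. So the equation $\beta\,w^\top R(z)w=1$ has a unique root $\hat z>\|A\|$, and $\hat z\approx z_r$. This root is the top eigenvalue of $A+\beta ww^\top$, with eigenvector $R(\hat z)w$.

By interlacing, all other eigenvalues lie in $[0,z_0]$. The cosine between $w$ and $R(\hat z)w$ is at least $1-z_0/\hat z$. Hence $\lceil\log^2d\rceil$ power iterations compute the normalized eigenvector to accuracy $d^{-10}$.

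By (7) and the derivative of (10),
$$v^\top R(\hat z)w\approx\rho\,h(z_r),\qquad\|R(\hat z)w\|^2\approx c(1-\rho^2)h(z_r).$$
The new overlap is therefore
$$\rho'\approx F:=\rho\sqrt{\frac{h(z_r)}{c(1-\rho^2)}} .$$
By (8), $F^2=r\,h(z_r)/c=1-g(z_r)/c$. Thus $y=F^2/(1-F^2)$ satisfies $g(z_r)=c/(1+y)$. Substituting this in (6) gives
$$\frac{1+r}{c}+1+\theta=\frac{1+y}{c}+(1+\theta)\bigl(1-\theta\psi(y)\bigr).$$
Since $c\theta(1+\theta)=s$, this reads $y=r+s\psi(y)$, so $y=\Phi_\infty(r)$.

It follows that $r(w')\le r+s$ for large $d$. The condition $r\le\log^2d$ therefore persists for all $T$ blocks. It also follows that
$$r(w')=\bigl(1+O(d^{-0.02})\bigr)\Phi_\infty(r)\qquad\text{if }d^{-0.94}\le r\le\log^2d .\tag{11}$$

**Small overlaps.** Let $G=1/(1-s)$. By (8), $g(z_*)=c$, and so $h(z_*)=cG$. If $|\rho|\le d^{-2/5}$, then $\hat z\approx z_*$. The derivative bounds in (7) give
$$v^\top R(\hat z)w=cG\rho+v^\top R(z_*)u+O(d^{-0.89}),\qquad\|R(\hat z)w\|\approx c\sqrt G .$$
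By (A1), the component of $R(z_*)v$ orthogonal to $v$ has a uniform direction, independent of its length. By (7), its squared length is $\approx-h'(z_*)-h(z_*)^2$, a constant. Represent the direction as a normalized standard Gaussian vector. With $Z_t=\sqrt d\,v^\top w_t$, we obtain
$$Z_t=\sqrt G\,Z_{t-1}+\sigma\xi_t+O(d^{-1/5})\qquad\text{if }|Z_{t-1}|\le d^{1/10}.\tag{12}$$
Here $\sigma$ is a constant, and $\xi_t$ is standard Gaussian and independent of the past. Similarly $Z_0=\xi_0+O(d^{-1/5})$.

**The whole trajectory.** Fix $0<\eta<1/50$, and let $t_1=\lfloor\log d/(10\log G)\rfloor$. Outside an event of probability $O(1/d)$, all the estimates above hold and all $|\xi_t|\le\log d$. Then $|Z_t|\le Cd^{1/20}\log d$ for $t\le t_1$, so (12) applies up to time $t_1$. It gives
$$Z_{t_1}=G^{t_1/2}\Bigl(\xi_0+\sigma\sum_{t=1}^{t_1}G^{-t/2}\xi_t+O(d^{-1/5})\Bigr).$$
The Gaussian sum has variance at least one. So, with probability $1-O(d^{-\eta})$,
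$$r(w_{t_1})\ge G^{t_1}d^{-1-2\eta}\ge d^{-0.94}.$$

From then on (11) applies. Indeed $\Phi_\infty(r)\ge r+s\psi(r)$, which makes $r(w_t)$ increasing for large $d$.

As $r\to0$ we have $\Phi_\infty(r)/r\to G$. So $r(w_t)$ grows by a factor of at least $G^{1-\eta}$ per block until it reaches a positive constant depending on $\eta$. This happens by time $(1+C\eta)\tau_\infty\log d$.

After $O_\eta(1)$ further blocks, $\psi(r(w_t))\ge(1-\eta)/(1+\theta)$. Every later block adds at least $(1-2\eta)s/(1+\theta)$ to $r$. Thus, for small $\eta$ and with probability $1-O(d^{-\eta})$,
$$r(w_T)\ge(1-2\eta)\frac{s}{1+\theta}\bigl(\tau-(1+C\eta)\tau_\infty\bigr)\log d-O_\eta(1).$$
The failure event contributes $O(d^{-\eta})=o(1/\log d)$ to $\mathbb E\sin^2(w_T,v)$. Letting $\eta\downarrow0$ gives the upper bound that matches (3). ∎
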